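# What the size of the largest point-local game says about regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A point-local game is a maximal set of actions that are all optimal for one distribution of outcomes. Bartók (2013) proposed the size $N'$ of the largest such set as a replacement for the number of actions in regret bounds. The known bounds of this kind also involve other parameters of the game, and we ask what $N'$ controls on its own. Consider all full-feedback games with losses in $[0,1]$ and $N'\le k$, with any number of actions and outcomes. Against stochastic opponents, we show that the worst-case regret over $T\ge k$ rounds is $\Theta(\sqrt{kT})$. Against adversarial opponents it is still sublinear, but $k$ moves into the exponent: the regret is $\widetilde O(k^2T^{1-1/k})$, and for $k\ge 60$ it can be as large as $k^{-16}T^{1-60/k}$. With $M$ outcomes, the adversarial regret is also $O(\sqrt{kT\log M})$.

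**Keywords:** online learning, partial monitoring, point-local games, regret analysis

## 1. Introduction

A learner and an opponent repeatedly choose an action and an outcome, and a known matrix determines what the learner loses. The learner wants small *regret*, that is, a total loss close to that of the best single action in hindsight.

For an example, take a network shaped like a tree. In each round the learner places a server at a node, a request appears at some node, and the loss is the squared distance between them, scaled to $[0,1]$. The tree may be huge and the loss matrix may have high rank. Still, under any distribution of requests at most two nodes are optimal, because the expected loss is strictly convex along every path. Does this fact alone make the game learnable? What happens if three actions can tie, or a thousand?

The classical bounds count other things. With $N$ actions and full feedback, exponential weights has regret $O(\sqrt{T\log N})$ (Vovk, 1990; Littlestone and Warmuth, 1994). For a known loss matrix of rank $r$, the worst-case regret is $\Theta(\sqrt{rT})$ against both stochastic and adversarial opponents (Hazan et al., 2016). More general bounds use sequential complexities (Rakhlin et al., 2010) or covering numbers of the loss sequence (Cohen and Mannor, 2017). We know of no result that bounds these quantities by the number of ties.

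Ties entered regret analysis through partial monitoring. Bartók (2013) defined point-local games and stated an $\widetilde O(\sqrt{N'T})$ bound for locally observable games. The full bound is polynomial in the number of outcomes $M$ and in $1/\epsilon_{\mathcal G}$, where $\epsilon_{\mathcal G}$ is the least distance between disjoint cells. Lattimore and Szepesvári (2019) pointed out a gap in the analysis and gave a new algorithm whose asymptotic bound is free of $\epsilon_{\mathcal G}$. That bound still depends on $N$ and on the number of feedback symbols.

In this paper we remove every parameter except $N'$. Under limited feedback, no guarantee survives this (Remark 2), so the question concerns full feedback. For games with $N'\le k$ we prove the following.

| Opponent | Upper bound | Lower bound |
|---|---|---|
| stochastic | $O(\sqrt{kT})$ | $\Omega(\sqrt{kT})$ for $2\le k\le T$ |
| adversarial | $O(k^2T^{1-1/k}\log^{3/2}T)$ | $k^{-16}T^{1-60/k}$ for $k\ge60$ |

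A bound on the number of ties therefore guarantees learnability. For stochastic opponents it gives exactly the rate $\sqrt{N'T}$. For adversarial opponents the exponent is $1-\Theta(1/k)$, so no bound of the form $f(N')\sqrt T$ holds. We also prove the adversarial bound $O(\sqrt{kT\log M})$, which holds at every horizon and involves neither $N$ nor $\epsilon_{\mathcal G}$.

There are two main new steps. The first is a dimension reduction (Lemma 7) that takes the place of the volume arguments available for low-rank games. The second is a construction that hides a deep binary tree in a game with few ties (Section 4.2). We credit the standard tools where we use them.

## 2. Preliminaries

A full-feedback game is given by a known matrix $\mathcal L\in[0,1]^{N\times M}$ with rows $\ell_1,\dots,\ell_N\in\mathbb R^M$. Let $P$ be the convex hull of the rows. We identify a randomized action with its vector of expected losses, which is a point of $P$. In round $t$ the learner chooses $x_t\in P$ and then sees the outcome $J_t\in\{1,\dots,M\}$. The horizon $T$ is known, and the regret is
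$$R_T=\sum_{t=1}^T x_t(J_t)-\min_i\sum_{t=1}^T\ell_i(J_t).$$

An *adversarial* opponent fixes an arbitrary outcome sequence in advance. A *stochastic* opponent draws the outcomes independently from one unknown distribution.

Inequalities between vectors are coordinatewise, $\Delta_M$ is the probability simplex, and $C$ denotes absolute constants.

### 2.1. Properties of a game

**Definition 1 (Bartók, 2013)** *The* cell *of action $i$ is the set of $q\in\Delta_M$ for which $i$ minimizes $\ell_i^\top q$. A* point-local game *is a maximal set of actions whose cells share a point. The largest one has size*
$$N'=\max_{q\in\Delta_M}\bigl|\operatorname{argmin}_i\ \ell_i^\top q\bigr|.$$

Bartók assumes that rows are distinct and cells are full-dimensional. Deleting repeated rows and actions without a full-dimensional cell does not change $\min_i\ell_i^\top q$, does not increase $N'$, and does not help the learner. Full feedback also implies local observability. Our lower bounds therefore hold within his class of games.

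**Remark 2** With limited feedback, $N'$ alone guarantees nothing. Let action $0$ always lose $1/4$. For $1\le i\le M$, let action $i$ lose $0$ on outcome $i$ and $1$ otherwise. Then $N'=2$, since action $i\geq 1$ is optimal only when $q(i)\ge3/4$. Suppose that $M\ge 2T$, the opponent repeats one uniformly random outcome, and the learner sees only its own loss. With probability at least $1/2$ the learner never finds the good action, so its expected regret is at least $T/8$.

Our upper bounds use only the following consequence of a small $N'$. For a nonempty polytope $Q\subset\mathbb R^M$, let $Q^w$ be the face on which $w^\top x$ is smallest.

**Definition 3** *The* tie dimension *of $Q$ is $d(Q)=\max\{\dim Q^w: w\ge0,\ w\ne0\}$.*

Clearly $d(P)\le\min\{N'-1,\ M-1,\ \operatorname{rank}\mathcal L\}$.

For $b\in(\mathbb R\cup\{\infty\})^M$, write $Q[b]=\{x\in Q:x\le b\}$. If $Q[b]$ is nonempty, linear programming duality gives, for each $w$, a vector $\mu\ge0$ such that
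$$Q[b]^w\subseteq Q^{w+\mu},\qquad x(j)=b(j)\ \text{ for all }x\in Q[b]^w,\ j\in\operatorname{supp}\mu. \tag{1}$$
In particular, $d(Q[b])\le d(Q)$.

**Lemma 4** *Let $d(Q)\le d$, let $w,\mu\ge0$, and let $w\neq0$.*

1. *If $\dim Q^{w+\mu}=d$ and $\mu^\top x$ is constant on $Q^{w+\mu}$, then $Q^w=Q^{w+\mu}$.*
2. *If $x\in Q^{w+\mu}$, then $x\in Q^{w+\mu'}$ for some $\mu'\ge0$ with $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$ and $|\operatorname{supp}\mu'|\le d$.*

**Proof** Suppose $\nu^\top x$ is constant on a face $F=Q^u$, and let $s$ increase from $0$. The values of $u+s\nu$ on the finitely many vertices are affine in $s$. Hence $Q^{u+s\nu}$ equals $F$ until the first time, if any, at which it becomes a face strictly containing $F$. That face has larger dimension.

For part 1, take $u=w+\mu$, $\nu=-\mu$ and $s\in[0,1]$. The objective stays nonnegative and nonzero, so the dimension cannot exceed $d$. The face therefore never changes.

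For part 2, consider all $\mu'\ge0$ with $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$ and $x\in Q^{w+\mu'}$. Choose one that maximizes $\dim Q^{w+\mu'}-|\operatorname{supp}\mu'|$. If $|\operatorname{supp}\mu'|>d$, some nonzero $\nu$ supported in $\operatorname{supp}\mu'$ is constant on $Q^{w+\mu'}$. We may assume that $\nu$ has a negative entry. Move $\mu'$ along $\nu$ until a coordinate vanishes or the face grows. Either event contradicts the choice of $\mu'$. ■

If $d(Q)=0$, part 1 gives $Q^w=Q^{w+w'}=Q^{w'}$ for all nonzero $w,w'\ge0$. In that case a single point of $Q$ minimizes every coordinate.

In general we can still find a central point. Define
$$m_Q(j)=\min_{x\in Q}x(j),\qquad G_Q(x)=\max_j\bigl(x(j)-m_Q(j)\bigr),\qquad D(Q)=\max_{x\in Q}G_Q(x).$$
Thus $D(Q)$ is the diameter of $Q$ in the maximum norm. The next lemma is an analogue of the radius–diameter inequality of Bohnenblust (1938).

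**Lemma 5** *If $d(Q)\le k-1$, then some $c\in Q$ has $G_Q(c)\le(1-1/k)D(Q)$.*

**Proof** Let $c$ minimize $G_Q$. By the minimax theorem there is $q\in\Delta_M$ with $c\in Q^q$ and $c(j)-m_Q(j)=G_Q(c)$ on $\operatorname{supp}q$. Apply Lemma 4(2), taking one nonzero coordinate of $q$ as $w$ and the rest as $\mu$. After renormalizing, we may assume $|\operatorname{supp}q|\le k$.

Choose $j$ with $q(j)\ge1/k$, and choose $x\in Q$ with $x(j)=m_Q(j)$. Then
$$G_Q(c)=q^\top(c-m_Q)\le q^\top(x-m_Q)\le(1-1/k)D(Q).\qquad■$$

## 3. Algorithm

The algorithm has two levels. The lower level provides, for each accuracy $\gamma$, a small family of experts, one of which rarely loses much more than the best action. The upper level combines these families. We begin with the main ingredient of the lower level.

### 3.1. Playing the cutting game

**Definition 6** *The* cutting game *on $Q$ with margin $\gamma$ starts with $b=(\infty,\dots,\infty)$. In each step the player names a point $x\in Q$. A referee answers with a* cut*, which is a pair $(j,\theta)$ with $x(j)>\theta+\gamma$. Then $b(j)$ is replaced by $\min\{b(j),\theta\}$. The player wins when $Q[b]$ is empty.*

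Our player removes the center of $Q$ first and then works outwards. The following lemma shows that the part left near the outside can be traded for a polytope of smaller tie dimension.

**Lemma 7** *Let $1\le d\le k-1$, $d(Q)\le d$ and $D=D(Q)$. Suppose that $V=Q[b]$ is nonempty and $G_Q>(1-\frac1{2k})D$ on $V$. Then the polytope*
$$W=\{x+2ka\mathbf 1:\ x\in V,\ G_Q(x)\le a\le D\}$$
*has $d(W)\le d-1$.*

**Proof** Write $G=G_Q$ and $m=m_Q$, and fix $q\in\Delta_M$. Consider the linear program
$$\text{minimize } q^\top x+2ka\quad\text{subject to}\quad x\in Q,\quad x\le b,\quad x-m\le a\mathbf 1 .$$
Every optimal solution has $a=G(x)\le D$, so $W^q$ is a linear image of the optimal set. The optimal set projects injectively onto its set $X$ of $x$-components. It therefore suffices to show that $\dim X<d$.

Let $\mu,\nu\ge0$ be optimal multipliers for $x\le b$ and $x-m\le a\mathbf 1$, respectively. Then $\|\nu\|_1=2k$ and $X\subseteq F:=Q^{q+\nu+\mu}$. By complementary slackness, $\mu^\top x$ is constant on $X$, and $\nu^\top(x-m)=2kG(x)$ on $X$.

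Suppose $\dim X\ge d$. Then $X$ and $F$ have the same $d$-dimensional affine hull, so $\mu^\top x$ is constant on $F$. Lemma 4(1) gives $F=Q^{q+\nu}$. However, for $x\in X$ and the point $c$ of Lemma 5,
$$(q+\nu)^\top(x-m)\ge2kG(x)>(2k-1)D\ge(2k+1)(1-1/k)D\ge(q+\nu)^\top(c-m).$$
This contradicts $x\in Q^{q+\nu}$. ■

**Theorem 8** *Let $0\le d\le k-1$ and $\delta>0$. Suppose that $d(Q)\le d$ and $D(Q)+2kd\delta\le2$. Then a deterministic strategy wins the cutting game on $Q$ with margin $2kd\delta$ within $(2/\delta)^d$ cuts.*

**Proof** We use induction on $d$, keeping $k$ and $\delta$ fixed. If $d=0$, the player names the point that minimizes every coordinate and wins after one cut.

Let $d\ge1$ and $Q_0=Q$. Write $D_i=D(Q_i)$, and as long as $D_i>2k\delta$ define
$$Q_{i+1}=\{x\in Q_i:G_{Q_i}(x)\le D_i-\delta\}.$$
This set is nonempty by Lemma 5, and it has tie dimension at most $d$ by (1). Also $D_{i+1}\le D_i-\delta$. The sequence therefore stops at an index $I$ with $I+1\le2/\delta$.

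The player first names any point of $Q_I$. Since $D_I\le2k\delta$ is at most the margin, one cut makes $Q_I[b]$ empty.

Next, for $i=I-1,\dots,0$, the player runs a phase that starts with $Q_{i+1}[b]=\emptyset$ and ends with $Q_i[b]=\emptyset$. Let $V=Q_i[b]$ at the start of the phase. If $V$ is empty there is nothing to do. Otherwise $G_{Q_i}>D_i-\delta>(1-\frac1{2k})D_i$ on $V$. Tie dimension is invariant under translation, so Lemma 7 shows that
$$W=\{x+2k(a-D_i+\delta)\mathbf 1:\ x\in V,\ G_{Q_i}(x)\le a\le D_i\}$$
has $d(W)\le d-1$. The shifts $2k(a-D_i+\delta)$ lie in $[0,2k\delta]$. Hence:

- every point of $W$ is coordinatewise at least some point of $V$;
- $V+2k\delta\mathbf 1\subseteq W$;
- $D(W)\le D(Q)+2k\delta$.

The induction hypothesis applies to $W$ with margin $2k(d-1)\delta$, and the player simulates that strategy. When it names $x'\in W$, the player names a point $x\in V$ with $x\le x'$. A cut $(j,\theta)$ for $x$ is passed on as $(j,\theta+2k\delta)$, which is a legal cut for $x'$.

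After at most $(2/\delta)^{d-1}$ cuts, no point of $W$ survives the simulated game. Because $V+2k\delta\mathbf 1\subseteq W$, no point of $V$ survives the real one, and the phase ends. The total number of cuts is at most $1+I(2/\delta)^{d-1}\le(2/\delta)^d$. ■

### 3.2. Playing in general games

Let $d\ge\max\{1,d(P)\}$ and $k=d+1$. Let $i^*$ be the best action in hindsight, with ties broken by index, and put $y_t=\ell_{i^*}(J_t)$.

For $\gamma=2^{-l}$ with $l\ge1$, let $\Gamma=\{\gamma,2\gamma,\dots,1\}$. Round each coordinate of $\ell_{i^*}$ up to $\Gamma$ to obtain a vector $b^*$ with $\ell_{i^*}\le b^*\le\ell_{i^*}+\gamma\mathbf 1$.

Fix a generic $w>0$, so that $w^\top x$ has a unique minimizer $\xi(b)$ on each of the finitely many nonempty polytopes $P[b]$ with $b\in(\Gamma\cup\{\infty\})^M$. For a set $S$ of outcomes, let $b^*_S$ agree with $b^*$ on $S$ and be infinite elsewhere. Put $\xi_S=\xi(b_S^*)$.

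The next lemma is a compression property familiar from sampled convex programs (Gärtner and Welzl, 2001; Calafiore and Campi, 2005). Here the tie dimension replaces the number of variables.

**Lemma 9** *Every set $S$ of outcomes has a subset $S'$ of size at most $d$ such that $\xi_{S''}=\xi_S$ whenever $S'\subseteq S''\subseteq S$.*

**Proof** By (1) and Lemma 4(2), $\xi_S\in P^{w+\mu}$ for some $\mu\ge0$ whose support $S'\subseteq S$ has size at most $d$. Moreover $\xi_S$ agrees with $b^*$ on $S'$. Thus every $x\in P[b^*_{S''}]$ satisfies
$$w^\top x\ge w^\top\xi_S+\mu^\top(\xi_S-x)\ge w^\top\xi_S .$$
The claim follows from uniqueness. ■

An *expert* is a deterministic rule that maps past outcomes to a point of $P$. We write $e_t$ for the loss of expert $e$ in round $t$, and define its *excess* by
$$\operatorname{ex}(e)=\sum_{t=1}^T(e_t-y_t)_+ .$$

**Lemma 10** *Let $1\le H_1\le H_2\le\dots\le\infty$. For every $l$ with $H_l\le2^{-l}T$, let $E_l$ be a set of experts with $\ln|E_l|\le H_l$. There is a learner such that, whenever $\mathbb E\min_{e\in E_l}\operatorname{ex}(e)\le3\cdot2^{-l}T$ for all these $l$,*
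$$\mathbb E[R_T]\le C\sum_{l\ge1}\min\Bigl\{2^{-l}T,\ \sqrt{2^{-l}TH_l}\Bigr\}.$$

This is a one-sided version of chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015). The learner and the proof are in the appendix. We can now prove the upper bounds, which apply in particular with $k=N'$ when $N'\ge2$.

**Theorem 11** *Consider a full-feedback game with losses in $[0,1]$ and $d(P)\le d$, where $d\ge1$. Let $k=d+1$. Each of the following is achieved by some learner.*

*(a) Against every stochastic opponent, and more generally for every exchangeable outcome sequence, $\mathbb E[R_T]\le C\sqrt{dT}$.*

*(b) If $d\le M$, then $R_T\le C\sqrt{dT\ln(eM/d)}$ for every outcome sequence.*

*(c) For every outcome sequence, $R_T\le Ck^2\,T^{1-1/k}\ln^{3/2}(2T)$.*

**Proof** In each case we construct $E_l$ for $\gamma=2^{-l}$ and apply Lemma 10. An expert whose instructions cannot be carried out plays an arbitrary fixed point.

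(a) If $\gamma<\sqrt{d/T}$, set $H_l=\infty$. Otherwise let $n=d/\gamma$, so that $n\le\gamma T$. An expert is specified by at most $d$ of the first $n$ rounds and a level $\theta_t\in\Gamma$ for each of them. After round $n$ it always plays $\xi(b)$, where $b$ imposes the constraints $x(J_t)\le\theta_t$ for the chosen rounds. There are at most $(en/(d\gamma))^d$ experts, so we may take $H_l=d(1+2l)$.

By Lemma 9, one of these experts plays $\xi_S$ with $S=\{J_1,\dots,J_n\}$. We bound its excess by the usual leave-one-out argument. Fix $t>n$. Call one of the rounds $1,\dots,n,t$ *essential* if omitting it changes the point $\xi_{\{J_1,\dots,J_n,J_t\}}$. By Lemma 9, at most $d$ rounds are essential.

Permuting the outcomes does not change $b^*$. So by exchangeability, round $t$ is essential with probability at most $d/(n+1)\le\gamma$. If it is not essential, then $\xi_S(J_t)\le b^*(J_t)\le y_t+\gamma$. The expected excess is thus at most $n+2\gamma T\le3\gamma T$. Lemma 10 gives
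$$\mathbb E[R_T]\le C\Bigl(2\sqrt{dT}+\sum_{l\ge1}\sqrt{2^{-l}Td(1+2l)}\Bigr)=O(\sqrt{dT}).$$

(b) Take the constant experts $\xi(b)$, where $b$ has at most $d$ finite entries. There are at most $(eM/(d\gamma))^d$ of them, so we may take $H_l=d\ln(eM/d)+dl$. By Lemma 9, applied to the set of all outcomes, one of them is at most $b^*$ in every coordinate. Its excess is at most $\gamma T$, and Lemma 10 gives the claim.

(c) Apply Theorem 8 with $\delta=\gamma/(2kd)$. It gives a strategy that wins the cutting game on $P$ with margin $\gamma$ within $n=(4k^2/\gamma)^d$ cuts. We turn it into experts as in Ben-David et al. (2009). An expert is specified by at most $n$ rounds and a level $\theta_t\in\Gamma$ for each. It plays the point currently named by the strategy, and after each chosen round it reports the cut $(J_t,\theta_t)$.

Consider reporting $(J_t,b^*(J_t))$ exactly when the current point $x$ has $x(J_t)>b^*(J_t)+\gamma$. These cuts are legal and never remove $\ell_{i^*}$, so there are fewer than $n$ of them. Hence some expert has excess at most $n+2\gamma T$.

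Set $H_l=2n\ln(2T)$. If $H_l\le\gamma T$, then $n\le\gamma T$ and $1/\gamma\le T$. In that case the excess is at most $3\gamma T$, and the number of experts is at most $(1+T/\gamma)^n\le e^{H_l}$.

Define $\gamma_*$ by $\gamma_*^k=2(4k^2)^d\ln(2T)/T$. Then
$$\sqrt{\gamma TH_l}=\gamma_*T\,(\gamma_*/\gamma)^{(d-1)/2}.$$
In Lemma 10, at most $\log_2T$ terms have $\gamma\ge\gamma_*$, and each is at most $\gamma_*T$. The other terms sum to at most $2\gamma_*T$. Finally, $\gamma_*T\le4k^2T^{1-1/k}\sqrt{2\ln(2T)}$. ■

## 4. Lower bounds

### 4.1. Stochastic opponents

We use the standard hypercube game (see, e.g., Hazan et al., 2016), with a small fee that breaks most ties.

**Theorem 12** *For $2\le k\le T$ there are a full-feedback game with $N'\le k$ and a stochastic opponent against which every learner has $\mathbb E[R_T]\ge\sqrt{(k-1)T}/16$.*

**Proof** Let $d=k-1$. The actions are $\sigma\in\{0,1\}^d$, and the outcomes are pairs $(i,c)\in\{1,\dots,d\}\times\{0,1\}$. The loss is $\frac12\mathbb I\{\sigma_i\ne c\}$ plus the fee $\frac1{16}\sqrt{\|\sigma\|_1/T}$.

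Suppose $\sigma$ and $\tau$ are incomparable. By strict concavity of the square root, the pair $\sigma\vee\tau,\ \sigma\wedge\tau$ has strictly smaller total loss than the pair $\sigma,\tau$ on every outcome. So the optimal actions always form a chain, and $N'\le d+1$.

Draw the outcomes uniformly. Let $W_i$ be the number of occurrences of $(i,1)$ minus that of $(i,0)$. Then $\mathbb EW_i^2=T/d$ and $\mathbb EW_i^4\le4(T/d)^2$, so Hölder's inequality gives $\mathbb E|W_i|\ge\frac12\sqrt{T/d}$. The learner loses at least $T/4$ in expectation. The best action loses at most $T/4-\frac14\sum_i|W_i|+\frac1{16}\sqrt{dT}$. ■

### 4.2. Adversarial opponents

The opponent will reveal a random path in a binary tree, as in Littlestone (1988). The difficulty is to choose losses for which few nodes of the tree can tie. Two nodes on different branches will be beaten by their common ancestor, a cancellation that recalls the majority vote algorithm of Boyer and Moore (1991). To limit ties along a single branch we use the following structure.

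**Definition 13** *A* ladder *is a finite totally ordered set $X$ with a set of rules and a set of slots.*

- *A* rule *is a tuple $(x,z,y,\lambda)$ with $x<z<y$ in $X$ and $0<\lambda\le1/2$. Its* ends *are $x$ and $y$, and its* middle *is $z$.*
- *The* slots *are distinguished elements of $X$. No slot is the middle of a rule or the last element of $X$.*

*A subset of $X$ is* free *if it does not contain both ends of any rule. The* width *of the ladder is the largest size of a free set. A function $f$ on $X$ is* admissible *if $f(z)\le\lambda f(x)+(1-\lambda)f(y)$ for every rule.*

*The ladder has* ranges $(\alpha,\beta)$*, where $\alpha,\beta\ge1$, if every slot $s$ has admissible functions $A_s$ and $B_s$ such that*

- *$A_s(x)\in[1,\alpha]$ for $x<s$, and $A_s(x)=0$ for $x\ge s$;*
- *$B_s(x)=0$ for $x\le s$, $B_s(x)\in[1,\beta]$ for $x>s$, and $B_s$ is nondecreasing.*

**Lemma 14** *Suppose a ladder has at least $T$ slots, width at most $k$, and ranges $(\alpha,\beta)$. Then there is a full-feedback game with $N'\le k$ and $M<2^{T+1}$ in which every learner has $R_T\ge T/(12\alpha\beta)$ on some outcome sequence.*

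**Proof** Choose slots $s_1<\dots<s_T$, and let $r(x)=|\{t:s_t<x\}|$. Let $A'_t$ be $A_{s_t}$ with its value at $s_t$ raised to $1$. It is still admissible, because $s_t$ is not a middle.

The actions are the pairs $(x,\sigma)$ with $x\in X$ and $\sigma\in\{0,1\}^{r(x)}$. The outcomes are the binary strings of length $1,\dots,T$. For an outcome $v$ of length $t$, put
$$f_v(x,\sigma)=\begin{cases}A'_t(x)&\text{if one of }\sigma,v\text{ is a prefix of the other},\\ 2\alpha B_{s_i}(x)&\text{if }\sigma\text{ and }v\text{ first differ at position }i.\end{cases}$$
This is $0$ if $v$ is a prefix of $\sigma$, and at least $1$ otherwise. Define the fee $\varphi(x)=\frac14\,3^{-|\{x'\in X:\,x'>x\}|}$. The loss is $(f_v+\varphi)/(3\alpha\beta)$, which lies in $[0,1]$.

*Regret.* Draw $\pi\in\{0,1\}^T$ uniformly and let $J_t=\pi_{1:t}$. Given the past, any action has $f_{J_t}\ge1$ with probability at least $1/2$. The action $(\max X,\pi)$ pays only the fee $1/4$. After scaling, the expected regret is at least $T/(12\alpha\beta)$.

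*Ties across branches.* Take actions $(x,\sigma)$ and $(y,\tau)$ whose strings first differ at position $i$, so that $x,y>s_i$. Let $a=(s_i,\sigma_{1:i-1})$. We claim that for every outcome $v$,
$$f_v(a)\le\tfrac12f_v(x,\sigma)+\tfrac12f_v(y,\tau).$$
There are three cases.

- If $v$ differs from $\sigma_{1:i-1}$ at some position, all three values come from the same nondecreasing function $2\alpha B_{s_{i'}}$ with $i'<i$.
- If $v$ is a prefix of $\sigma_{1:i-1}$, the left side is zero.
- Otherwise $v$ strictly extends $\sigma_{1:i-1}$. The left side is at most $\alpha$. One of $\sigma,\tau$ first differs from $v$ at position $i$, and its value is at least $2\alpha$.

The fee of $a$ is strictly smaller than both other fees. So the two actions cannot be optimal for the same $q$.

*Ties along a branch.* It follows that the actions optimal for a given $q$ all have the form $(x,\pi_{1:r(x)})$ for a single string $\pi\in\{0,1\}^T$. On actions of this form, $f_v$ is a function of $x$. It equals $A'_t$ if $v$ is a prefix of $\pi$. It equals $\max\{A'_t,\,2\alpha B_{s_i}\}$ if $v$ and $\pi$ first differ at position $i$. Both functions are admissible.

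The fee satisfies every rule strictly, since $\varphi(z)\le\varphi(y)/3$. Hence the two ends of a rule cannot both be optimal. The optimal actions correspond to a free set, so there are at most $k$ of them. ■

We now need ladders with many slots, small width and small ranges. Say that a ladder has *isolated slots* if every free set containing a slot has at most two other elements, neither of them a slot.

The next operation multiplies the numbers of slots and the second ranges. It does not multiply the widths or the first ranges. Recursive substitutions of a similar kind are used to build graphs without long induced paths (Esperet et al., 2017).

**Lemma 15** *Let $X$ be a ladder with $n$ isolated slots, width $k$ and ranges $(\alpha,\beta)$. Let $Y$ be a ladder with $n'$ slots, width $k'$ and ranges $(\alpha',\beta')$. Then there is a ladder with $nn'$ slots, width at most $\max\{k,k'+2\}$, and ranges $(\max\{\alpha,\alpha'\},\beta\beta')$.*

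**Proof** Replace each slot of $X$ by a copy of $Y$, and let $\psi$ be the projection onto $X$. Keep the rules and slots of the copies. Add the *lifted* rule $(x,z,y,\lambda)$ whenever $(\psi(x),\psi(z),\psi(y),\lambda)$ is a rule of $X$. The middle of a lifted rule never lies in a copy.

A free set projects to a free set. So it either avoids all copies and has size at most $k$, or consists of a free subset of one copy and at most two other elements.

Consider a slot $s'$ in the copy that replaced $s$. On this copy use the functions $A_{s'}$ and $B_{s'}$. Elsewhere use $A_s\circ\psi$ and $\beta'B_s\circ\psi$. The ranges and monotonicity are as required.

The rules inside this copy hold by assumption, and the functions are constant on every other copy. The lifted rules hold for $A_s\circ\psi$ and $\beta'B_s\circ\psi$, which vanish on this copy. Raising the values on the copy preserves these rules, because it contains none of their middles. ■

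It remains to build a ladder whose second range is so small that we can afford to raise it to a high power. We use the endpoints of a Cantor set.

**Lemma 16** *For integers $p\ge16$ and $h\ge1$, there is a ladder with $(p-2)^h$ isolated slots, width at most $2p-2$, and ranges $\bigl(32p^{12h+2},\,(2p^{2h})^{1/p}\bigr)$.*

**Proof** A *block of level $l$* is a closed interval of length $p^{-2l}$, constructed as follows. The only block of level $0$ is $[0,1]$. For $l<h$, each block of level $l$ contains $p-2$ blocks of level $l+1$. They are separated from each other and from its endpoints by $p-1$ equal gaps. Each gap has length at least $p^{-2l-1}$.

Let $X$ consist of the endpoints of all blocks and the midpoints of the blocks of level $h$. The midpoints are the slots. Let $l(x)$ be the level of the block if $x$ is an endpoint, and $h+1$ if $x$ is a slot. For $l(x)\ge1$, let $I(x)$ be the block of level $l(x)-1$ containing $x$. The gaps ensure that
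$$\text{a block of level }l\ge1\text{ is at distance at least }p^{1-2l}\text{ from every point of }X\text{ outside it.}\tag{2}$$

For $x<y$, not both of level $0$, we make a rule in two cases.

- **(R1)** If $l(x)>l(y)$ and $y\notin I(x)$, the middle $z$ is the right endpoint of $I(x)$.
- **(R2)** If $l(x)\le l(y)$ and $x\notin I(y)$, the middle $z$ is the left endpoint of $I(y)$.

In both cases put $\kappa=(y-z)/(y-x)$ and $\lambda=\kappa/p$. Note that $z=\kappa x+(1-\kappa)y$.

*Width.* Take a free set not contained in $\{0,1\}$, and let $u$ be its rightmost element of highest level. All its elements lie in $I(u)$ and have level at most $l(u)$. There are at most $2p-2$ such points. If $u$ is a slot, the only ones are $u$ and the endpoints of $I(u)$.

*The functions $B_s$.* Let $B(x)=(x-s)_+^{1/p}$. A rule with $y\le s$ holds trivially. Otherwise put $\zeta=(x-s)_+/(y-s)\in[0,1]$. By convexity of the positive part and Bernoulli's inequality,
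$$\frac{B(z)}{B(y)}\le\bigl(1-\kappa(1-\zeta)\bigr)^{1/p}\le1-\lambda+\lambda\zeta\le1-\lambda+\lambda\,\frac{B(x)}{B(y)} .$$
So $B$ is admissible.

*The functions $A_s$.* Let $A(x)=p^{2l(x)}(s-x)_+^5$.

For a rule (R1), we have $l(z)=l(x)-1$, and (2) gives $\kappa\ge1/2$. Hence $A(z)\le p^{-2}A(x)\le\lambda A(x)$.

For a rule (R2), we have $l(z)=l(y)-1$. Put $j=l(z)-l(x)\ge-1$. We first check that
$$\kappa\le p^{-(j+1)/2}.\tag{3}$$
This is trivial for $j=-1$. In the other cases we use $y-z\le p^{-2l(z)}$. For $j=0$, applying (2) to $I(y)$ gives $\kappa\le1/p$. For $j\ge1$, the point $x$ lies outside the block of level $l(x)+1$ that contains $y$. Then (2) gives $y-x\ge p^{-2l(x)-1}$, so $\kappa\le p^{1-2j}$. This proves (3).

Now $(s-z)_+\le\kappa(s-x)_++(s-y)_+$, and $(a+b)^5\le16(a^5+b^5)$ for $a,b\ge0$. Using (3) and $p\ge16$, we get
$$A(z)\le16\kappa^5p^{2j}A(x)+16p^{-2}A(y)\le\frac{16\kappa}{p^2}A(x)+\frac12A(y)\le\lambda A(x)+(1-\lambda)A(y).$$

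Finally, the distance from a slot to any other point of $X$ lies in $[\rho,1]$, where $\rho=p^{-2h}/2$. So $A_s=A/\rho^5$ and $B_s=B/\rho^{1/p}$ have the stated ranges. ■

**Theorem 17** *For every $k\ge60$ and $T\ge1$ there is a full-feedback game with losses in $[0,1]$, $N'\le k$ and $M<2^{T+1}$ in which every learner has*
$$R_T\ge k^{-16}\,T^{1-60/k}$$
*on some outcome sequence.*

**Proof** Let $p=\lfloor k/4\rfloor+1\ge16$, and let $h\ge1$ be the least integer with $p^{14hp/15}\ge T$. Let $X$ be the ladder of Lemma 16. Starting from $Y=X$, apply Lemma 15 a total of $p-1$ times, each time substituting the current ladder into $X$.

The resulting ladder has width at most $4p-4\le k$ and ranges $(\alpha,\beta)=(32p^{12h+2},\,2p^{2h})$. It has $(p-2)^{hp}\ge T$ slots, since $p-2\ge p^{14/15}$ for $p\ge16$. By the minimality of $h$,
$$\alpha\beta=64p^{16}\,p^{14(h-1)}\le64p^{16}\,T^{15/p}.$$
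Lemma 14 gives regret at least $T^{1-15/p}/(768p^{16})$. The theorem follows because $k/4\le p\le k/3$. ■

## 5. Discussion

The number of ties behaves like a dimension for both kinds of opponent, but the two kinds pay for it differently. To reach a small average regret $\varepsilon$ in every game with $N'\le k$, a horizon of order $k/\varepsilon^2$ is necessary and sufficient against stochastic opponents. Against adversarial opponents, Theorems 11(c) and 17 show that the required horizon is $\varepsilon^{-\Theta(k)}$ when $k\ge60$ and $\varepsilon\le k^{-32}$. The rank of a known loss matrix gives no such separation.

Theorem 17 is consistent with the $\sqrt T$ rate of each fixed game, because the hard game changes with $T$. It shows that the factor in front of $\sqrt T$ cannot depend on $N'$ alone. Theorem 11(b) shows that an additional $\sqrt{\log M}$ is enough. This power is nearly optimal for large $k$. The hard games have $\log_2M<T+1$, so a bound $f(k)\sqrt T(\log M)^a$ valid at all horizons requires $a\ge1/2-60/k$.

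We have determined the adversarial exponent only up to the constant in $1-\Theta(1/k)$. For $k=2$ the rate is $\widetilde\Theta(\sqrt T)$, and for $k>120$ the exponent exceeds $1/2$. We did not optimize the constant $60$, and we do not know the smallest $k$ for which the square-root rate fails. Our learners also enumerate large families of experts. Whether the same bounds can be achieved efficiently is open.

## Appendix A. Proof of Lemma 10

Let $K$ be the largest $l$ with $H_l\le2^{-l}T$. If there is none, the bound is trivial. For $1\le l\le K$ put $\eta_l=\frac1{16}\sqrt{2^lH_l/T}$. These rates grow by a factor of at least $\sqrt2$ per level, so
$$4\sum_{r\le l}\eta_r\le16\eta_l\le1.\tag{4}$$

*The learner.* Fix any expert $e^0$. Form a tree whose nodes at depth $l\le K$ are the sequences $(e^0,\dots,e^l)$ with $e^r\in E_r\cup\{e^{r-1}\}$ for $r\geq1$. Each inner node keeps weights on its children, initially equal.

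Walking down from a node $u$ with probabilities proportional to these weights gives a random leaf. Let $Z_t$ be the loss of that leaf's last expert in round $t$, and let $\mathbb E_{u,t}$ average over the walk. The learner follows the walk from the root.

For $u=(e^0,\dots,e^l)$ define
$$\phi_{u,t}(z)=z+4\sum_{r=1}^{l}\eta_r\,|z-e_t^{r-1}| .$$
This function is $2$-Lipschitz by (4). After round $t$, a node $u$ at depth $l-1$ multiplies the weight of each child $v$ by $1-\eta_lg_{v,t}$, where
$$g_{v,t}=\mathbb E_{v,t}[\phi_{u,t}(Z_t)]-\phi_{u,t}(e_t^{l-1}).$$
This is the Prod update of Cesa-Bianchi et al. (2007).

*One level.* We have $|g_{v,t}|\le2$ and $g_{v,t}^2\le4\,\mathbb E_{v,t}|Z_t-e_t^{l-1}|$. The logarithm of the number of children is at most $2H_l$.

Let $\bar g_t$ be the weighted mean of the $g_{v,t}$ over the children of $u$. Compare the total weight with the weight of one child $v$, using $-z-z^2\le\ln(1-z)\le-z$ for $|z|\le1/2$. This gives
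$$\sum_t\bar g_t\le\frac{2H_l}{\eta_l}+\sum_t\bigl(g_{v,t}+\eta_lg_{v,t}^2\bigr).$$
Adding $\sum_t\phi_{u,t}(e_t^{l-1})$ to both sides, we obtain
$$\sum_t\mathbb E_{u,t}[\phi_{u,t}(Z_t)]\le\frac{2H_l}{\eta_l}+\sum_t\mathbb E_{v,t}[\phi_{v,t}(Z_t)].$$

Write $S(e)=\sum_t(e_t-y_t)$ and $\|e-e'\|=\sum_t|e_t-e'_t|$. Summing along the path to any leaf $(e^0,\dots,e^K)$ gives
$$R_T\le\sum_{l=1}^K\frac{2H_l}{\eta_l}+S(e^K)+4\sum_{l=1}^K\eta_l\|e^K-e^{l-1}\|.\tag{5}$$

*Choosing the leaf.* Let $X_0=\operatorname{ex}(e^0)\le T$, and let $X_l=\min_{e\in E_l}\operatorname{ex}(e)$ for $l\ge1$. Choose minimizers $e^1,e^2,\dots$ up to the first index $r\ge0$ with $S(e^r)\le0$, taking $r=K$ if there is none. Repeat $e^r$ at all later levels, so that the terms with $l>r$ in the last sum of (5) vanish.

For every expert, $\|e-y\|=2\operatorname{ex}(e)-S(e)$. Hence for $l\le r$,
$$\|e^r-e^{l-1}\|\le2X_r-S(e^r)+2X_{l-1}.$$
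Put $\omega=4\sum_{l\le r}\eta_l$. By (4), the last two terms of (5) are together at most
$$(1-\omega)S(e^r)+2\omega X_r+8\sum_{l\le r}\eta_lX_{l-1}\le X_K+\sum_{l=1}^K\eta_l\,(32X_l+8X_{l-1}).$$
Taking expectations and using $\mathbb EX_l\le3\cdot2^{-l}T$, we get
$$\mathbb E[R_T]\le C\Bigl(2^{-K-1}T+\sum_{l=1}^K\sqrt{2^{-l}TH_l}\Bigr).$$
The expression in parentheses is the sum of the first $K+1$ terms of the series in the lemma. ■
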